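\documentclass[journal,10pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\hh}{\tilde{\mathbf{h}}}
\newcommand{\dd}{\tilde{\mathbf{d}}_A}

\title{A short proof of the Kronecker STAP SINR loss formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the formula of Greenewald, Zelnio and Hero for the expected SINR loss of the temporal stage of Kronecker STAP. The existing derivation rests on a perturbation expansion of the estimated clutter projector. In this work, it is shown that no expansion is needed. The loss is controlled from both sides by one quadratic form in the part of the steering vector that the filter removes, and the sample eigenvalue equation gives that part exactly. The formula then follows from the covariance of a single vector. The remainder is shown to be $o(1/n)$ for every texture distribution of finite power. The same argument gives the loss of unstructured low rank STAP and the exact first order loss of the spatial stage. Finally, the small noise formula is extended to targets that are not orthogonal to the temporal clutter subspace.
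\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} airborne radar searching for moving targets must first suppress the much stronger return from the ground. Space-time adaptive processing (STAP) does so with a filter learned from $n$ training range bins. Clean training bins are scarce, so it is important to know how quickly the signal to interference plus noise ratio (SINR) of the learned filter approaches its optimum. The ratio $\rho$ of the two is called the SINR loss.

For multichannel synthetic aperture radar, Greenewald, Zelnio and Hero \cite{GZH,GZHjournal} introduced Kron STAP, which removes a spatial and a temporal clutter subspace separately. Their main theorem \cite[Theorem IV.3]{GZH} gives the $1/n$ term of $E[\rho]$ for the temporal stage. At low noise it reads $E[\rho]\approx 1-\kappa r_b/n$, where $r_b$ is the temporal rank and $\kappa$ measures the clutter left by the spatial stage. In this work, we derive the full formula directly from the eigenvalue equation of the sample covariance.

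\subsection{Previous Approaches}

The SINR loss of low rank STAP (LR-STAP) was studied for Gaussian data in \cite{KT,Haimovich}, and for spherically invariant random vector (SIRV) clutter by Ginolhac, Forster, Pascal and Ovarlez \cite{GFPO13,GFPO14}. The SIRV analysis expands the estimated projector to second order in the covariance error, substitutes the expansion into the SINR ratio, and averages the terms that are kept. The proof in \cite{GZH} reduces the temporal stage to LR-STAP with different clutter powers in training and testing, and leaves the reader to repeat the analysis of \cite{GFPO14} in that setting. These SIRV results take the target to be orthogonal to the clutter subspace. For other targets, almost sure limits in the Gaussian case are given in \cite{CPGL}.

The identity we use in place of the expansion is classical. It underlies the Davis--Kahan theorems \cite{DK}, and its linearization is familiar from the analysis of MUSIC \cite{SN}. The closest use of it is by Rei\ss{} and Wahl \cite{RW}, who combine it with deviation bounds for sample eigenvalues to study the reconstruction error of PCA for sub-Gaussian data. Our two-sided bound on $\rho$ is a relative of the exact expression for the loss in terms of the weight error in \cite[Lemma 1]{CCS}. None of these results is assumed below.

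Combining the identity with the two-sided bound removes the projector expansion, the expansion of the ratio, and their remainders. The fluctuations of the sample covariance then enter only through its product with the steering vector. That product is linear in the clutter, so no fourth moments of the clutter arise.

The contributions of this paper are thus: 1) a proof of \cite[Theorem IV.3]{GZH} that uses no perturbation series and controls the error term; 2) from the same lemma, the LR-STAP formula and the exact constant for the spatial stage, which determines when the bound of \cite[Theorem IV.2]{GZH} is valid; and 3) a proof of the small noise formula without target orthogonality.

The paper proceeds as follows. Section \ref{Sec:Model} fixes the model. Section \ref{Sec:Filter} treats a general subspace filter, and Section \ref{Sec:SINR} states the resulting theorems. The proof of the main theorem consists of Section \ref{Sec:Filter} and Appendices \ref{App:Lemma} and \ref{App:Main}.

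Throughout, bold letters are vectors (lower case) or matrices (upper case), $\mb{M}^H$ is the conjugate transpose, $\mb{M}^+$ is the pseudoinverse, and $\|\cdot\|$ is the Euclidean or operator norm. Eigenvalues are listed in decreasing order, and $\Rightarrow$ denotes convergence in distribution. Terms $o(1/n)$ refer to $n\to\infty$ with all other parameters fixed.

\section{SIRV Data Model}
\label{Sec:Model}

A range bin observed by $p$ antennas over $q$ pulses gives an array $\mb{X}\in\mathbb{C}^{p\times q}$, whose rows we stack into $\mb{x}\in\mathbb{C}^{pq}$. The training samples $\mb{x}_1,\dots,\mb{x}_n$ are independent copies of
\begin{equation}
\mb{x}=\tau\mb{c}+\mb{x}_{noise},\qquad
\mb{c}\sim\mathcal{CN}(\mb{0},\Sig_c),\qquad
\mb{x}_{noise}\sim\mathcal{CN}(\mb{0},\sigma^2\mb{I}).
\end{equation}
Here $\sigma>0$, and the texture $\tau>0$, the speckle $\mb{c}$ and the noise are independent. We ask only that $\mu=E[\tau^2]$ be finite, so that the covariance
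\begin{equation}
\Sig=\mu\Sig_c+\sigma^2\mb{I}
\end{equation}
exists. In the Kronecker model $\Sig_c=\mb{A}\otimes\mb{B}$, where the spatial factor $\mb{A}$ and the temporal factor $\mb{B}$ are positive semidefinite with eigenvalues $s_A^{(i)}$ and $s_B^{(i)}$.

\subsection{Space Time Adaptive Processing}

For a target $\alpha\mb{d}$ with $\alpha\ne0$ and unit steering vector $\mb{d}$, a weight vector $\mb{w}$ achieves
\begin{equation}
\mathrm{SINR}_{out}=\frac{|\alpha|^2|\mb{w}^H\mb{d}|^2}{\mb{w}^H\Sig\mb{w}},
\end{equation}
taken to be zero if $\mb{w}=\mb{0}$. By Cauchy--Schwarz the largest value is $\mathrm{SINR}_{max}=|\alpha|^2\mb{d}^H\Sig^{-1}\mb{d}$, and the SINR loss is $\rho=\mathrm{SINR}_{out}/\mathrm{SINR}_{max}$.

Let $\mb{S}=\frac1n\sum_m\mb{x}_m\mb{x}_m^H$. LR-STAP takes $\mb{w}=\mb{F}\mb{d}$, where $\mb{F}$ projects away the $r$ leading eigenvectors of $\mb{S}$. Kron STAP takes $\mb{w}=(\mb{F}_A\otimes\mb{F}_B)\mb{d}$, where $\mb{d}=\mb{d}_A\otimes\mb{d}_B$ has unit factors. Given a unit vector $\hh$ estimating the spatial clutter direction, $\mb{F}_A=\mb{I}-\hh\hh^H$, and $\mb{F}_B$ projects away the $r_b$ leading eigenvectors of
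\begin{equation}
\label{Eq:RB}
\mb{R}_B=(\hh\otimes\mb{I})^H\mb{S}(\hh\otimes\mb{I}).
\end{equation}
This is the temporal update of the LR-Kron algorithm of \cite{GZH} with the spatial factor held at $\hh\hh^H$.

\section{Subspace Filters}
\label{Sec:Filter}

\subsection{Reduced Model}

Each filter we analyze is an instance of the following. We observe iid $N\times k$ matrices
\begin{equation}
\mb{Y}_m=\mb{V}_m+\sigma\mb{W}_m,\qquad m=1,\dots,n,
\end{equation}
where $\mb{W}_m$ has iid $\mathcal{CN}(0,1)$ entries and is independent of $\mb{V}_m$. The main theorem needs only $k=1$. The clutter $\mb{V}_m$ may have any distribution for which $\mb{C}=\frac1kE[\mb{V}_m\mb{V}_m^H]$ is finite. Put
\begin{equation}
\mb{R}=\frac1{nk}\sum_{m=1}^n\mb{Y}_m\mb{Y}_m^H,\qquad\text{so that}\qquad E[\mb{R}]=\mb{C}+\sigma^2\mb{I}.
\end{equation}
Let $(\nu_i,\mb{u}_i)$ and $(\hat\nu_i,\hat{\mb{u}}_i)$ be orthonormal eigenpairs of $\mb{C}$ and of $\mb{R}-\sigma^2\mb{I}$ respectively. For $1\le r<N$, the filter is $\mb{F}=\mb{I}-\hat{\mb{P}}$ with $\hat{\mb{P}}=\sum_{i\le r}\hat{\mb{u}}_i\hat{\mb{u}}_i^H$. It is applied to data with covariance $\Sig_\kappa=\kappa\mb{C}+\sigma^2\mb{I}$, where $\kappa\ge0$, and so has loss
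\begin{equation}
\label{Eq:Rho}
\rho=\frac{(\mb{d}^H\mb{F}\mb{d})^2}{(\mb{d}^H\mb{F}\Sig_\kappa\mb{F}\mb{d})(\mb{d}^H\Sig_\kappa^{-1}\mb{d})}\in[0,1].
\end{equation}

\subsection{Target Leakage}

Suppose that $\|\mb{d}\|=1$ and $\mb{C}\mb{d}=\mb{0}$. Let $\mb{v}=\hat{\mb{P}}\mb{d}$ be the part of the target that the filter removes, and set
\begin{equation}
t=\|\mb{v}\|^2,\qquad b=\kappa\,\mb{v}^H\mb{C}\mb{v}/\sigma^2,\qquad \ell=t+b=\mb{v}^H\Sig_\kappa\mb{v}/\sigma^2.
\end{equation}
We have $\mb{d}^H\mb{F}\mb{d}=1-t$, $\mb{F}\mb{d}=\mb{d}-\mb{v}$ and $\mb{d}^H\Sig_\kappa^{-1}\mb{d}=\sigma^{-2}$. For $t<1$ this gives $\rho=(1-t)^2/(1-t+b)$, and hence
\begin{equation}
\label{Eq:Sandwich}
1-\ell\;\le\;\rho\;\le\;\frac1{1+\ell}.
\end{equation}
The left inequality is $(1-t)^2-b^2\le(1-t)^2$. The right one is $\frac1{1-t}+\frac b{(1-t)^2}\ge1+t+b$. Both also hold for $t=1$, where $\rho=0$.

It remains to find $\mb{v}$. The eigenvalue equation gives $\hat{\mb{u}}_i^H(\mb{R}-\sigma^2\mb{I})\mb{d}=\hat\nu_i\,\hat{\mb{u}}_i^H\mb{d}$. Thus, whenever $\hat\nu_r>0$,
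\begin{equation}
\label{Eq:Exact}
\mb{v}=\frac{\sigma}{\sqrt n}\mb{G}_n\bxi_n,\qquad\text{where}\qquad
\mb{G}_n=\sum_{i\le r}\frac{\hat{\mb{u}}_i\hat{\mb{u}}_i^H}{\hat\nu_i},\qquad
\bxi_n=\frac{\sqrt n}{\sigma}(\mb{R}-\sigma^2\mb{I})\mb{d},
\end{equation}
and therefore
\begin{equation}
\label{Eq:Quad}
n\ell=\bxi_n^H\mb{G}_n\Sig_\kappa\mb{G}_n\bxi_n.
\end{equation}
No approximation has been made. In Appendix \ref{App:Lemma} we compute the covariance of $\bxi_n$ and let $n\to\infty$, with the following result.

\begin{lemma}[Subspace filter SINR]
\label{Lem:Core}
If $\nu_r>\nu_{r+1}$, $\|\mb{d}\|=1$ and $\mb{C}\mb{d}=\mb{0}$, then the loss \eqref{Eq:Rho} satisfies
\begin{equation}
E[\rho]=1-\frac1{nk}\sum_{i=1}^r\frac{(\nu_i+\sigma^2)(\kappa\nu_i+\sigma^2)}{\nu_i^2}+o(1/n).
\end{equation}
\end{lemma}

\section{SINR Analysis}
\label{Sec:SINR}

We begin with LR-STAP. Taking $\mb{Y}_m=\mb{x}_m$, $\mb{C}=\mu\Sig_c$ and $k=\kappa=1$ in Lemma \ref{Lem:Core} proves the formula of Ginolhac et al.\ that is quoted as \cite[Theorem IV.1]{GZH}.

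\begin{theorem}[LR-STAP SINR]
Let $\Sig_c$ have rank $r$ and nonzero eigenvalues $\lambda_1,\dots,\lambda_r$, and let $\Sig_c\mb{d}=\mb{0}$. Then
\begin{equation}
E[\rho]=1-\frac1n\sum_{i=1}^r\left(\frac{\mu\lambda_i+\sigma^2}{\mu\lambda_i}\right)^2+o(1/n).
\end{equation}
\end{theorem}

Next consider the spatial stage $\mb{F}_A\otimes\mb{I}$ of Kron STAP, with $\mb{A}$ of rank one and $\mb{A}\mb{d}_A=\mb{0}$, so that $\mathrm{SINR}_{max}=|\alpha|^2/\sigma^2$. As in \cite{GZH}, let $\mb{F}_A$ project away the leading eigenvector of $\frac1{nq}\sum_m\mb{X}_m\mb{X}_m^H$. Define
\begin{equation}
\psi=s_A^{(1)}\frac{\mathrm{trace}(\mb{B})}{q},\qquad
\eta=\frac{\sigma^2}{\mu\psi},\qquad
\beta=\frac{q\,\mb{d}_B^H\mb{B}\mb{d}_B}{\mathrm{trace}(\mb{B})}\in[0,q].
\end{equation}
Take $\mb{Y}_m=\mb{X}_m$ and $k=q$. Then $\mb{C}=\mu\,\mathrm{trace}(\mb{B})\mb{A}/q$ and $\nu_1=\mu\psi$. A weight $\mb{w}=\mb{w}_A\otimes\mb{d}_B$ has $\mb{w}^H\mb{d}=\mb{w}_A^H\mb{d}_A$ and $\mb{w}^H\Sig\mb{w}=\mb{w}_A^H(\beta\mb{C}+\sigma^2\mb{I})\mb{w}_A$. Lemma \ref{Lem:Core} therefore applies with $r=1$ and $\kappa=\beta$.

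\begin{theorem}[Spatial stage SINR]
Under these assumptions, the loss of the spatial stage satisfies
\begin{equation}
\label{Eq:Spatial}
E[\rho]=1-\frac{(1+\eta)(\beta+\eta)}{nq}+o(1/n).
\end{equation}
As $\sigma\to0$, the coefficient of $-1/n$ tends to $\beta/q\le1$.
\end{theorem}

This confirms the small noise bound $1-1/n$ of \cite[Theorem IV.2]{GZH}. At general noise levels, that theorem bounds the coefficient by $(1+\eta/q)^2$, and a restriction is needed. The target in \cite{GZH} is orthogonal to both clutter subspaces, so $\beta=0$. By \eqref{Eq:Spatial}, the bound on the coefficient then holds exactly when $(q-1)\eta^2\le q(q+\eta)$, and in particular whenever $\eta\le\sqrt q$. It fails for very weak clutter: $q=2$ and $\eta=4$ give coefficient $10$, whereas $(1+\eta/q)^2=9$.

Finally we come to the main theorem. Here $\mb{A}$ may have any rank, and $\hh$ is a fixed (nonrandom) unit vector that may be inaccurate. Let $\mathrm{SINR}_{max}(\hh)$ be the largest SINR attainable by varying the temporal filter while $\mb{F}_A=\mb{I}-\hh\hh^H$ is held fixed, and let $\rho_t=\mathrm{SINR}_{out}/\mathrm{SINR}_{max}(\hh)$. With the normalization of \cite{GZHjournal}, put
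\begin{equation}
\label{Eq:Kappa}
a=\hh^H\mb{A}\hh,\qquad
\dd=\frac{\mb{F}_A\mb{d}_A}{\|\mb{F}_A\mb{d}_A\|},\qquad
\kappa=\frac{\dd^H\mb{A}\dd}{a}.
\end{equation}
We assume $a>0$ and $\mb{F}_A\mb{d}_A\ne\mb{0}$, so that these quantities are defined. The following is proved in Appendix \ref{App:Main}.

\begin{theorem}[Temporal stage SINR]
\label{Thm:Main}
Suppose that $\mb{B}$ has rank $r_b$, or more generally that $s_B^{(r_b)}>s_B^{(r_b+1)}$. Let $\mb{d}_B$ be any unit vector with $\mb{B}\mb{d}_B=\mb{0}$. Then
\begin{equation}
\label{Eq:Main}
E[\rho_t|\hh]=1-\frac1n\sum_{i=1}^{r_b}
\frac{\left(\mu s_B^{(i)}+\frac{\sigma^2}{a}\right)\left(\kappa\mu s_B^{(i)}+\frac{\sigma^2}{a}\right)}{\big(\mu s_B^{(i)}\big)^2}+o(1/n).
\end{equation}
As $\sigma\to0$, the sum tends to $\kappa r_b$.
\end{theorem}

Taking a factor $\kappa$ out of the sum gives the formula as printed in \cite[Theorem IV.3]{GZH}. The form \eqref{Eq:Main} also covers $\kappa=0$, and the gap condition allows $r_b<\mathrm{rank}(\mb{B})$.

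The condition $\mb{B}\mb{d}_B=\mb{0}$ is the standing assumption of \cite[Section IV]{GZH}, taken from \cite{GFPO14}, that the target avoids the clutter subspace. At a fixed noise level it cannot be dropped. Indeed, let $\mb{B}$ have rank $r_b$ and let $\mb{P}$ project onto its range. Then $\mb{F}_B\to\mb{I}-\mb{P}$ almost surely, and by \eqref{Eq:Rho} and Appendix \ref{App:Main},
\begin{equation}
\rho_t\to\frac{\|(\mb{I}-\mb{P})\mb{d}_B\|^2}{\sigma^2\mb{d}_B^H(\kappa a\mu\mb{B}+\sigma^2\mb{I})^{-1}\mb{d}_B},
\end{equation}
which is less than one unless $\mb{P}\mb{d}_B=\mb{0}$ (compare \cite{CPGL}). The small noise formula, however, holds without orthogonality, as shown in Appendix \ref{App:Small}.

\begin{proposition}[Small noise regime]
\label{Prop:Small}
Suppose that $\mb{B}$ has rank $r_b$, $\kappa>0$, and $\mb{d}_B\notin\mathrm{range}(\mb{B})$. Then
\begin{equation}
\lim_{\sigma\to0}E[\rho_t|\hh]=1-\frac{\kappa r_b}{n}+o(1/n).
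\end{equation}
\end{proposition}

\section{Conclusion}

In this paper, we proved the SINR loss formula for the temporal stage of Kron STAP from the two elementary relations \eqref{Eq:Sandwich} and \eqref{Eq:Exact} and one covariance computation. The argument requires only finite clutter power. It also gives the first order losses of LR-STAP and of the spatial stage.

\appendices

\section{Proof of Lemma \ref{Lem:Core}}
\label{App:Lemma}

\emph{1) The covariance of $\bxi_n$.} Consider one sample and drop its index. Since $E\|\mb{V}^H\mb{d}\|^2=k\,\mb{d}^H\mb{C}\mb{d}=0$, we have $\mb{Y}^H\mb{d}=\sigma\mb{z}$ almost surely, where $\mb{z}=\mb{W}^H\mb{d}\sim\mathcal{CN}(\mb{0},\mb{I}_k)$. Thus $\mb{Y}=\mb{Y}_\perp+\sigma\mb{d}\mb{z}^H$, where $\mb{Y}_\perp=(\mb{I}-\mb{d}\mb{d}^H)\mb{Y}$ is independent of $\mb{z}$ because the noise is white and Gaussian. It follows that $\bxi_n$ is $n^{-1/2}$ times a sum of $n$ independent copies of
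\begin{equation}
\frac1\sigma\left(\frac1k\mb{Y}\mb{Y}^H-\sigma^2\mb{I}\right)\mb{d}
=\frac1k\mb{Y}_\perp\mb{z}+\frac\sigma k\left(\|\mb{z}\|^2-k\right)\mb{d}.
\end{equation}
Both terms on the right have mean zero. They are uncorrelated, since the first is odd in $\mb{z}$ and the second is even. Their covariances are $(\mb{C}+\sigma^2\mb{I}-\sigma^2\mb{d}\mb{d}^H)/k$ and, as $\mathrm{Var}\,\|\mb{z}\|^2=k$, $\sigma^2\mb{d}\mb{d}^H/k$. Hence
\begin{equation}
\label{Eq:CovXi}
E[\bxi_n\bxi_n^H]=(\mb{C}+\sigma^2\mb{I})/k .
\end{equation}

\emph{2) The event $\mathcal{E}_n=\{\hat\nu_r\ge\nu_r/2\}$ fails with probability $o(1/n)$.} Form $\mb{R}'$ from $\mb{R}$ by replacing each sample having $\|\mb{Y}_m\|>T$ with zero. By dominated convergence we can fix $T$, independent of $n$, so that $\|E[\mb{R}]-E[\mb{R}']\|\le\nu_r/4$. Since $\mb{R}-\mb{R}'$ is positive semidefinite, Weyl's inequalities give
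\begin{equation}
\hat\nu_r\ge\tfrac34\nu_r-\|\mb{R}'-E[\mb{R}']\|.
\end{equation}
The real and imaginary parts of each entry of $\mb{R}'$ are averages of $n$ bounded iid variables. By Hoeffding's inequality \cite{Hoeffding}, such an average deviates from its mean by a fixed amount with probability exponentially small in $n$. A union bound over the entries proves the claim.

\emph{3) Passing to the limit.} By the strong law, $\mb{R}-\sigma^2\mb{I}\to\mb{C}$ almost surely. As $\nu_r>\nu_{r+1}\ge0$, there is a continuous function $f$ with $f(x)=1/x$ near $\nu_1,\dots,\nu_r$ and $f(x)=0$ near the other $\nu_i$. Almost surely $\mb{G}_n=f(\mb{R}-\sigma^2\mb{I})$ for all large $n$, so
\begin{equation}
\mb{G}_n\to\mb{G}=f(\mb{C})=\sum_{i\le r}\mb{u}_i\mb{u}_i^H/\nu_i.
\end{equation}
By the central limit theorem, $\bxi_n\Rightarrow\bxi$, where $\bxi$ also satisfies \eqref{Eq:CovXi}.

Let $L_n=n(1-\rho)1_{\mathcal{E}_n}$. On $\mathcal{E}_n$, \eqref{Eq:Sandwich} says that $n\ell/(1+\ell)\le L_n\le n\ell$. By \eqref{Eq:Quad} and Slutsky's theorem, $n\ell$ converges in distribution, so $\ell\to0$ in probability. We obtain
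\begin{equation}
\label{Eq:Dom}
L_n\Rightarrow\bxi^H\mb{G}\Sig_\kappa\mb{G}\bxi,\qquad
0\le L_n\le4\nu_r^{-2}\|\Sig_\kappa\|\,\|\bxi_n\|^2 .
\end{equation}
Recall that for nonnegative integrable variables $Z_n\Rightarrow Z$, with $Z$ integrable, $E[Z_n]\to E[Z]$ if and only if the $Z_n$ are uniformly integrable \cite[Theorems 3.5 and 3.6]{Billingsley}. Since $E\|\bxi_n\|^2=E\|\bxi\|^2$, the variables $\|\bxi_n\|^2$ are uniformly integrable, and by \eqref{Eq:Dom} so are the $L_n$. Therefore
\begin{equation}
E[L_n]\to\frac1k\mathrm{trace}\left(\mb{G}\Sig_\kappa\mb{G}(\mb{C}+\sigma^2\mb{I})\right)
=\frac1k\sum_{i=1}^r\frac{(\kappa\nu_i+\sigma^2)(\nu_i+\sigma^2)}{\nu_i^2}.
\end{equation}
Finally, $0\le nE[1-\rho]-E[L_n]\le n\Pr(\mathcal{E}_n^c)\to0$ by step 2. \qed

\section{Proof of Theorem \ref{Thm:Main}}
\label{App:Main}

The matrix \eqref{Eq:RB} is the sample covariance of the vectors $\mb{Y}_m=(\hh\otimes\mb{I})^H\mb{x}_m$. Their noise part is $\mathcal{CN}(\mb{0},\sigma^2\mb{I})$ because $\|\hh\|=1$. Their clutter part is independent of the noise and has covariance $\mb{C}=a\mu\mb{B}$. Hence $\mb{F}_B$ is the filter of Section \ref{Sec:Filter}, with $k=1$, $r=r_b$ and $\nu_i=a\mu s_B^{(i)}$.

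With $\mb{F}_A$ fixed, the available weights are $\mb{w}=\dd\otimes\mb{w}_B$, and Kron STAP takes $\mb{w}_B$ proportional to $\mb{F}_B\mb{d}_B$. By \eqref{Eq:Kappa},
\begin{equation}
\mb{w}^H\mb{d}=\|\mb{F}_A\mb{d}_A\|\,\mb{w}_B^H\mb{d}_B,\qquad
\mb{w}^H\Sig\mb{w}=\mb{w}_B^H(\kappa a\mu\mb{B}+\sigma^2\mb{I})\mb{w}_B=\mb{w}_B^H\Sig_\kappa\mb{w}_B.
\end{equation}
So $\mathrm{SINR}_{max}(\hh)=|\alpha|^2\|\mb{F}_A\mb{d}_A\|^2\,\mb{d}_B^H\Sig_\kappa^{-1}\mb{d}_B$, and for every $\mb{d}_B$ the loss $\rho_t$ equals \eqref{Eq:Rho} with $\mb{d}=\mb{d}_B$. When $\mb{B}\mb{d}_B=\mb{0}$, Lemma \ref{Lem:Core} gives \eqref{Eq:Main}. Each summand there tends to $\kappa$ as $\sigma\to0$. \qed

\section{Proof of Proposition \ref{Prop:Small}}
\label{App:Small}

We keep the reduction of Appendix \ref{App:Main}, and let $\mb{P}$ project onto the range of $\mb{C}$. Since \eqref{Eq:Rho} is invariant under scaling, we may rescale $\mb{d}=\mb{d}_B$ so that $\mb{d}_0=(\mb{I}-\mb{P})\mb{d}$ is a unit vector. Define $\bxi_n$ by \eqref{Eq:Exact} with $\mb{d}_0$ in place of $\mb{d}$.

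Fix $n\ge r_b$, collect the samples as the columns of $\mb{Y}=\mb{V}+\sigma\mb{W}$, and let $\sigma\to0$ with $\mb{V}$ and $\mb{W}$ fixed. The speckle is Gaussian and the textures are positive, so almost surely $\mb{V}\mb{V}^+=\mb{P}$. Hence
\begin{equation}
\mb{F}\to\mb{I}-\mb{P},\qquad
\mb{G}_n\to\mb{G}_n^0=(\mb{V}\mb{V}^H/n)^+,\qquad
\bxi_n\to\bxi_n^0=n^{-1/2}\mb{V}\mb{W}^H\mb{d}_0 .
\end{equation}
Principal components minimize the Frobenius residual, so $\|\mb{F}\mb{Y}\|_F\le\|(\mb{I}-\mb{P})\mb{Y}\|_F\le\sigma\|\mb{W}\|_F$. Thus $\|\mb{F}\mb{V}\|_F\le2\sigma\|\mb{W}\|_F$, which gives $\mb{F}\mb{P}=O(\sigma)$ and $\mb{P}\mb{F}\mb{P}=(\mb{F}\mb{P})^H\mb{F}\mb{P}=O(\sigma^2)$. By \eqref{Eq:Exact},
\begin{equation}
\sigma^{-1}\mb{C}^{1/2}\mb{F}\mb{d}
=\sigma^{-1}\mb{C}^{1/2}\big(\mb{P}\mb{F}\mb{P}\mb{d}-\hat{\mb{P}}\mb{d}_0\big)
\to-n^{-1/2}\mb{C}^{1/2}\mb{G}_n^0\bxi_n^0 .
\end{equation}
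Also $\mb{d}^H\mb{F}\mb{d}\to1$ and, since $\kappa>0$, $\sigma^2\mb{d}^H\Sig_\kappa^{-1}\mb{d}\to1$. Substituting in \eqref{Eq:Rho},
\begin{equation}
\rho_t\to\rho^0=\frac1{1+\ell^0},\qquad
n\ell^0=(\bxi_n^0)^H\mb{G}_n^0(\kappa\mb{C})\mb{G}_n^0\bxi_n^0 ,
\end{equation}
and $E[\rho_t|\hh]\to E[\rho^0]$ by bounded convergence.

The vector $\bxi_n^0$ is a normalized sum of iid centered vectors with covariance $\mb{C}$. So the limiting quantities satisfy \eqref{Eq:Sandwich}, \eqref{Eq:Quad} and \eqref{Eq:CovXi} with $\sigma=0$ and $\mb{R}=\mb{V}\mb{V}^H/n$. Steps 2 and 3 of Appendix \ref{App:Lemma} do not require $\sigma>0$, and they give $nE[1-\rho^0]\to\kappa r_b$. \qed

\begin{thebibliography}{99}

\bibitem{Billingsley}
P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd ed. New York: Wiley, 1999.

\bibitem{CCS}
Z.~Cheng, S.~Chen, and D.~Song, ``Fundamental limits of adaptive beamforming under finite training,'' arXiv:2609.06136, 2026.

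\bibitem{CPGL}
A.~Combernoux, F.~Pascal, G.~Ginolhac, and M.~Lesturgie, ``Convergence of structured quadratic forms with application to theoretical performances of adaptive filters in low rank Gaussian context,'' arXiv:1503.05480, 2015.

\bibitem{DK}
C.~Davis and W.~M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, 1970.

\bibitem{GFPO13}
G.~Ginolhac, P.~Forster, F.~Pascal, and J.-P. Ovarlez, ``Performance of two low-rank STAP filters in a heterogeneous noise,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013.

\bibitem{GFPO14}
G.~Ginolhac, P.~Forster, F.~Pascal, and J.-P. Ovarlez, ``Exploiting persymmetry for low-rank space time adaptive processing,'' \emph{Signal Processing}, vol.~97, 2014.

\bibitem{GZH}
K.~Greenewald, E.~Zelnio, and A.~Hero, ``Kronecker PCA based robust SAR STAP,'' arXiv:1501.07481, 2015.

\bibitem{GZHjournal}
K.~Greenewald, E.~Zelnio, and A.~Hero, ``Robust SAR STAP via Kronecker decomposition,'' arXiv:1605.01790, 2016.

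\bibitem{Haimovich}
A.~Haimovich, ``Asymptotic distribution of the conditional signal-to-noise ratio in an eigenanalysis-based adaptive array,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~33, 1997.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\bibitem{KT}
I.~P. Kirsteins and D.~W. Tufts, ``Adaptive detection using low rank approximation to a data matrix,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~30, 1994.

\bibitem{RW}
M.~Rei\ss{} and M.~Wahl, ``Non-asymptotic upper bounds for the reconstruction error of PCA,'' \emph{Ann. Statist.}, vol.~48, 2020, arXiv:1609.03779.

\bibitem{SN}
P.~Stoica and A.~Nehorai, ``MUSIC, maximum likelihood, and Cram\'er--Rao bound,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~37, 1989.

\end{thebibliography}

\end{document}
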